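\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Xf}{X_{\mathrm{fair}}}

\title{A Short Analysis of Local Search for\\ Individually Fair Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained analysis of the local search algorithm of \citet{mdd25} for individually fair $k$-means clustering with outliers. Their main theorem states that it is an $O(1)$-approximation for every $0<\epsilon\le 1/4$. Under the assumptions implicit in their proof, we derive the theorem from one pointwise inequality, with the constant $137$ in place of $274$. Without these assumptions, the statement needs a correction. Let the algorithm relax the fair radii by a factor $\gamma$ and the optimum relax them by a fixed factor $\beta$. We prove a constant ratio unconditionally when $\gamma\ge\max\{12,4\beta+2\}$. We also show that the ratio is unbounded when $\gamma<4\beta$, which includes the literal reading $\beta=\gamma$.
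\end{abstract}

\section{Introduction}

When a clustering decides where services are placed, a low total cost is little comfort to a person who is left far from every center. Individual fairness \citep{jung} therefore asks that each of $n$ points find one of the $k$ centers among its $n/k$ closest points. A few corrupted records can make this requirement very expensive, so it is natural to let a solution discard $m$ points as outliers.

After an approach based on linear programming \citep{mdd24}, \citet{mdd25} proposed a local search algorithm, LSFO, for this problem. It enforces fairness by keeping a center in each of several balls called anchor zones. Their main result (Theorem~2 there) is that LSFO is an $O(1)$-approximation. The proof, which is the only one we know of, uses a majority rule for capture, a count of centers in each zone, and a permutation of the data points. We need none of these. We compare the output with a solution for which the standard test swaps respect the zones automatically, and then sum one inequality over the points that both solutions keep.

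\paragraph{Clustering with outliers.}
\citet{charikar} began the study of approximation algorithms for clustering with outliers. \citet{gupta17} analyzed a local search for $k$-means that may discard further points at every step, using the permutation argument of \citet{arya}. The proof of \citet{mdd25} follows theirs. We also borrow their idea of discarding the optimal outliers in every test swap. \citet{wang} improved the single-swap ratio from $274+\epsilon$ to $25+\epsilon$, working with centroids of the points kept by both solutions. Neither \citet{gupta17} nor \citet{wang} has fairness constraints.

Without outliers, \citet{kanungo} and \citet{gt} avoid the permutation by mapping each optimal center to its nearest computed center. Our swap pairs and our reassignment bound are those of \citet{gt}, and we reprove both.

\paragraph{Individually fair clustering.}
\citet{mv} analyzed local search with well-separated balls and swaps of up to four centers. \citet{bateni} introduced anchor zones and used single swaps, and \citet{cui} gave a linear-time multi-swap algorithm. These works have no outliers. \citet{bateni} map the optimal center of a zone to a computed center inside that zone, at a loss that shrinks as the zone grows. The last step of our proof is a variant of that idea, in which we move the optimal center and leave the map unchanged.

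Our contributions are the following.
\begin{enumerate}
\item We prove the guarantee of \citet{mdd25}, in the setting their proof assumes, with a single lemma (Lemma~\ref{lem:swap}). It covers every $\gamma$ and every $0<\epsilon\le1/4$.
\item We remove the assumptions when $\gamma\ge\max\{12,4\beta+2\}$. The zones may overlap, the optimum may discard anchors, and the algorithm may discard optimal centers.
\item We show that the unconditional statement is false for $\gamma<4\beta$. We do not settle it for $4\beta\le\gamma<\max\{12,4\beta+2\}$.
\end{enumerate}

\section{Preliminaries}

The input is a dataset $X$ of $n$ points with a distance $d$. Our upper bounds hold in any metric space. For centers $T$ and outliers $Z$, write
\[
d(x,T)=\min_{c\in T}d(x,c),\qquad \cost(T,Z)=\sum_{x\in X\setminus Z}d(x,T)^2 .
\]

\begin{definition}[Fair radius]
The fair radius $\delta(x)$ of $x\in X$ is the least radius of a closed ball around $x$ that contains at least $n/k$ points of $X$.
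\end{definition}

\begin{definition}[$(\beta,k,m)$-fair solution]
Let $\beta\ge1$. A pair $(T,Z)$ with $T\subseteq X\setminus Z$, $|T|\le k$ and $|Z|\le m$ is $(\beta,k,m)$-fair if $d(x,T)\le\beta\delta(x)$ for all $x\in X\setminus Z$.
\end{definition}

We assume that such a pair exists. We fix one of least cost, $(S^*,Z^*)$, and call its cost $\OPT_\beta$. The letter $\gamma\ge1$ is reserved for the parameter of the algorithm. \citet{mdd25} announce their guarantee for $\beta=\gamma$, while the proof of their Lemma~1 takes $\beta=1$.

\section{The Algorithm}

We recall the two parts of the algorithm of \citet{mdd25}, and record what we need from each.

\subsection{Initializing the centers}

The procedure BaseCent chooses \emph{seeds} greedily. As long as some point $x$ is farther than $\gamma\delta(x)$ from every seed, such a point of least fair radius becomes a seed. The procedure then discards $m$ points as fairness-based outliers, and we write $\Xf$ for the rest. It returns a set $S_0\subseteq\Xf$ of surviving seeds, the \emph{anchors}. The \emph{zone} $B(a)$ of an anchor $a$ is the closed ball of radius $(\gamma+2)\delta(a)$ around $a$.

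\begin{lemma}\label{lem:sep}
Let $a$ be an anchor.
\begin{enumerate}
\item[(i)] Every other anchor $a'$ satisfies $d(a,a')>\gamma\max\{\delta(a),\delta(a')\}$.
\item[(ii)] Every $x\in X$ satisfies $\delta(x)\ge\delta(a)-d(a,x)/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Seeds are chosen in nondecreasing order of fair radius, which gives (i). For (ii), we may assume $\delta(x)<\delta(a)$. Then $x$ was within $\gamma\delta(x)$ of an earlier seed $b$ when $a$ was chosen, so $\gamma\delta(a)<d(a,b)\le d(a,x)+\gamma\delta(x)$.
\end{proof}

The local search presupposes $|S_0|\le k$. For $\gamma\ge2$ this is automatic, because the balls of radius $\delta(a)$ around the anchors are disjoint.

\subsection{Local search with outliers}

LSFO maintains $k$ centers $S$ and a set $Z$ of outliers. Initially $Z=X\setminus\Xf$, and $S$ consists of $S_0$ and randomly chosen further points of $\Xf$. An \emph{admissible swap} is a set $T=(S\setminus\{v\})\cup\{u\}$, with $v\in S$ and $u\in\Xf$, that meets every zone. We allow $u=v$, so $S$ itself is admissible. A gain is \emph{significant} if the new cost is less than $1-\epsilon/k$ times the old cost. An iteration runs as follows.
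\begin{itemize}
\item \emph{Stage 1.} Sample $u\in X\setminus Z$ with probability proportional to $d(u,S)^2$. Make the best admissible swap that inserts $u$, if it lowers the cost. Repeat as long as the gain is significant.
\item \emph{Stages 2 and 3.} Evaluate $T=S$, and then each admissible swap $T$, after adding to $Z$ the $m$ points of $X\setminus Z$ farthest from $T$.\footnote{We follow the description and the analysis in \citet{mdd25}, in both of which a swap discards $m$ additional points.} Adopt the best outcome if its gain is significant.
\end{itemize}
The algorithm stops after an iteration whose total gain is not significant. Stages 2 and 3 changed nothing in that iteration. Hence the output $(S,Z)$ satisfies
\begin{equation}\label{eq:lo}
\cost(T,Z\cup W)\ \ge\ \Bigl(1-\frac{\epsilon}{k}\Bigr)\cost(S,Z)
\qquad\text{for all admissible $T$ and all $|W|\le m$.}
\end{equation}

\section{Approximation Guarantee}

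Fix any output $(S,Z)$. For each $x\in X$, fix a center $\eta(x)\in S$ nearest to $x$. The following notion is all we need in order to keep the test swaps admissible.

\begin{definition}[Guarding set]
A set $R\subseteq\Xf$ with $1\le|R|\le k$ is \emph{guarding} if every zone contains both $r$ and $\eta(r)$ for some $r\in R$.
\end{definition}

We show that the output is within a constant factor of every guarding set, and that for large enough $\gamma$ the optimum can be turned into a guarding set. The proofs are in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/4$. Every output $(S,Z)$ of LSFO satisfies the following.
\begin{enumerate}
\item[(a)] For any $\beta$ and $\gamma$, if $S^*$ is guarding, then $\cost(S,Z)\le137\,\OPT_\beta$.
\item[(b)] If $\gamma\ge\max\{12,4\beta+2\}$, then $\cost(S,Z)\le10^6\beta^2\,\OPT_\beta$, with no hypothesis on $S^*$.
\end{enumerate}
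In particular, for every $\gamma\ge12$, LSFO is an $O(1)$-approximation to the best exactly fair clustering with $m$ outliers.
\end{theorem}

As in \citet{mdd25}, the guarantee concerns the cost; the output may discard more than $m$ points and relax the fair radii further. We have not optimized the constants.

\section{Discussion of the Hypotheses}

Part (a) is the counterpart of the proof in \citet{mdd25}. That proof pairs computed and optimal centers zone by zone, and treats each cluster as lying in one zone. We read it as assuming that $S^*\subseteq\Xf$, that every zone contains an optimal center, and that the points of a zone are served from that zone. These assumptions imply that $S^*$ is guarding.

The appendix of that paper also states local optimality for all swaps, admissible or not. If one starts from that condition, our proof gives the factor $137$ for every $S^*\subseteq\Xf$, since the condition on zones is used only to make the swaps admissible.

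For the algorithm as it actually runs, some hypothesis is necessary.

\begin{proposition}\label{prop:lower}
Let $\beta\ge1$, $1\le\gamma<4\beta$, $0<\epsilon\le1/4$ and $M>0$. There is a feasible instance in the Euclidean plane, with $k=3$ and $m=4$, on which LSFO returns a solution of cost more than $M\cdot\OPT_\beta$ with probability at least $1/4$.
\end{proposition}

In this instance the optimum serves two zones with one center. The algorithm spends two centers on them, and no single swap can move either center to where it is needed. The details are in Appendix~\ref{app:lower}. Taking $\beta=\gamma$ shows that an unconditional comparison with $\OPT_\gamma$ fails for every $\gamma\ge1$. For $\beta\ge5/2$, the threshold in Theorem~\ref{thm:main}(b) is within an additive $2$ of the best possible.

\section{Conclusion}

Against a guarding set, the analysis of LSFO is no harder than that of ordinary local search. This gives the guarantee of \citet{mdd25} in the setting of their proof, and unconditionally once $\gamma\ge\max\{12,4\beta+2\}$. The unconditional guarantee is false for $\gamma<4\beta$, and the range in between remains open.

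\begin{thebibliography}{99}

\bibitem[Arya et~al.(2004)]{arya}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
\emph{SIAM J. Comput.}, 33(3):544--562, 2004.

\bibitem[Bateni et~al.(2024)]{bateni}
M.~Bateni, V.~Cohen-Addad, A.~Epasto, and S.~Lattanzi.
A scalable algorithm for individually fair $k$-means clustering.
In \emph{AISTATS}, 2024. arXiv:2402.06730.

\bibitem[Charikar et~al.(2001)]{charikar}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers.
In \emph{SODA}, 2001.

\bibitem[Cui et~al.(2026)]{cui}
B.~Cui, Q.~Feng, and J.~Huang.
Linear time algorithms for individually fair $k$-means via multi-swap local search.
In \emph{AAAI}, 2026.

\bibitem[Gupta and Tangwongsan(2008)]{gt}
A.~Gupta and K.~Tangwongsan.
Simpler analyses of local search algorithms for facility location.
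arXiv:0809.2554, 2008.

\bibitem[Gupta et~al.(2017)]{gupta17}
S.~Gupta, R.~Kumar, K.~Lu, B.~Moseley, and S.~Vassilvitskii.
Local search methods for $k$-means with outliers.
\emph{Proc. VLDB Endow.}, 10(7):757--768, 2017.

\bibitem[Jung et~al.(2020)]{jung}
C.~Jung, S.~Kannan, and N.~Lutz.
Service in your neighborhood: Fairness in center location.
In \emph{FORC}, 2020.

\bibitem[Kanungo et~al.(2004)]{kanungo}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Comput. Geom.}, 28:89--112, 2004.

\bibitem[Mahabadi and Vakilian(2020)]{mv}
S.~Mahabadi and A.~Vakilian.
Individual fairness for $k$-clustering.
In \emph{ICML}, 2020. arXiv:2002.06742.

\bibitem[Maity et~al.(2024)]{mdd24}
B.~Maity, S.~Das, and A.~Dasgupta.
Linear programming based approximation to individually fair $k$-clustering with outliers.
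arXiv:2412.10923, 2024.

\bibitem[Maity et~al.(2025)]{mdd25}
B.~Maity, S.~Das, and A.~Dasgupta.
Local search-based individually fair clustering with outliers.
arXiv:2510.06130, 2025.

\bibitem[Wang et~al.(2020)]{wang}
Y.~Wang, R.~H. M\"ohring, C.~Wu, D.~Xu, and D.~Zhang.
Outliers detection is not so hard: Approximation algorithms for robust clustering problems using local search techniques.
arXiv:2012.10884, 2020.

\end{thebibliography}

\appendix

\section{Swap pairs and guarding sets}\label{app:proof}

Let $Y=X\setminus(Z\cup Z^*)\subseteq\Xf$ be the set of points that both solutions keep. Put
\[
C=\cost(S,Z),\qquad f(T)=\sum_{x\in Y}d(x,T)^2 .
\]
Then $f(S)\le C$ and $f(S^*)\le\OPT_\beta$. By \eqref{eq:lo} with $W=Z^*$, every admissible swap $T$ has $f(T)\ge(1-\epsilon/k)C$.

\begin{lemma}\label{lem:swap}
If $R$ is guarding, then $C\le137f(R)$.
\end{lemma}

\begin{proof}
We give each $r\in R$ a partner $v_r\in S$. If no other point of $R$ has the nearest center $\eta(r)$, let $v_r=\eta(r)$. Suppose that $j$ points of $R$ remain. They have at most $j/2$ nearest centers between them, so at least $j/2$ centers of $S$ lie outside $\eta(R)$. Use these as partners for the remaining points, each at most twice.

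Let $T_r=(S\setminus\{v_r\})\cup\{r\}$. By construction, $T_r$ contains $r$, and it contains $\eta(r')$ for every other $r'\in R$. As $R$ is guarding, $T_r$ is admissible.

Fix $x\in Y$, let $r'$ be a nearest point of $R$, and put $s=d(x,S)$ and $t=d(x,r')$. Then $d(x,T_{r'})\le t$. For $r\ne r'$ we have $d(x,T_r)\le s$ unless $v_r=\eta(x)$. That exception occurs at most twice, and then
\[
d(x,T_r)\le d(x,\eta(r'))\le t+d(r',S)\le s+2t .
\]
Using $8st\le s^2/3+48t^2$, we obtain
\[
\sum_{r\in R}\bigl(d(x,T_r)^2-s^2\bigr)\ \le\ t^2-s^2+2(4st+4t^2)\ \le\ 57t^2-\tfrac23s^2 .
\]
Summing over $x\in Y$ gives
\[
(|R|-\epsilon)\,C\ \le\ \sum_{r\in R}f(T_r)\ \le\ \bigl(|R|-\tfrac23\bigr)\,C+57f(R).
\]
Hence $C\le57f(R)/(\tfrac23-\tfrac14)\le137f(R)$.
\end{proof}

Taking $R=S^*$ proves Theorem~\ref{thm:main}(a). The rest of this appendix is needed only for part (b).

\paragraph{Moving the optimum.}
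We first bring an optimal center close to each anchor. The points around the anchor pay for the move.

\begin{lemma}\label{lem:move}
Suppose $\gamma\ge4\beta+2$ and $m\le n/(4k)$. There is a set $P\subseteq\Xf$ with $|P|\le k$ and $f(P)\le28\beta^2\,\OPT_\beta$ that contains, for each anchor $a$, a point $p_a$ with $d(a,p_a)\le\delta(a)$.
\end{lemma}

\begin{proof}
Let $K_a$ be the set of points of $\Xf\setminus Z^*$ within $\delta(a)$ of $a$. These sets are disjoint by Lemma~\ref{lem:sep}(i), and $|K_a|\ge n/k-2m\ge n/(2k)$. Let $(p_a,o_a)$ be a closest pair in $K_a\times S^*$, and let $e_a=d(p_a,o_a)$. The triangle inequality gives $\delta(p_a)\le2\delta(a)$. Since $S^*$ is fair to $p_a$,
\[
e_a\le2\beta\delta(a),\qquad d(a,o_a)\le(2\beta+1)\delta(a)\le\gamma\delta(a)/2 .
\]
By Lemma~\ref{lem:sep}, the centers $o_a$ are therefore distinct, and $\delta(o_a)\ge\delta(a)/2$. In particular, $e_a\le4\beta\delta(o_a)$.

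Form $P$ by moving each $o_a$ to $p_a$, and every other optimal center to a nearest point of $\Xf$. For $x\in Y$, fix a nearest optimal center and let $e(x)$ be the distance it moves. Then $e(x)\le4\beta\,d(x,S^*)$, unless this center is some $o_a$ and $d(x,o_a)<\delta(o_a)$. For each $a$ there are fewer than $n/k\le2|K_a|$ such exceptions, while every point of $K_a$ contributes at least $e_a^2$ to $\OPT_\beta$. Thus
\[
\sum_{x\in Y}e(x)^2\le(16\beta^2+2)\,\OPT_\beta\le18\beta^2\,\OPT_\beta .
\]
As $d(x,P)\le d(x,S^*)+e(x)$, the triangle inequality in $\ell_2(Y)$ gives $f(P)\le(1+\sqrt{18}\,\beta)^2\,\OPT_\beta\le28\beta^2\,\OPT_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $C>0$. The $m$ points of $X\setminus Z$ farthest from $S$ carry at least an $m/n$ fraction of $C$. So \eqref{eq:lo} with $T=S$ gives $m/n\le\epsilon/k\le1/(4k)$, and Lemma~\ref{lem:move} applies. Its points $p_a$ are distinct by Lemma~\ref{lem:sep}(i).

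Form $R$ from $P$ by moving $p_a$ to $a$ whenever $\eta(p_a)\notin B(a)$. Since $S$ meets $B(a)$, we have $\eta(a)\in B(a)$, so $R$ is guarding. If $p_a$ moves, then
\[
d(p_a,S)>(\gamma+2)\delta(a)-\delta(a)\ge13\,d(p_a,a).
\]
Thus every $p\in P$ moves by at most $d(p,S)/13$. Applying this to the point of $P$ nearest to $x$ gives
\[
d(x,R)\le d(x,P)+\tfrac1{13}\bigl(d(x,P)+d(x,S)\bigr).
\]
By Lemma~\ref{lem:swap} and the triangle inequality in $\ell_2(Y)$,
\[
\sqrt C\le12\sqrt{f(R)}\le\tfrac{168}{13}\sqrt{f(P)}+\tfrac{12}{13}\sqrt C .
\]
Hence $C\le168^2f(P)\le10^6\beta^2\,\OPT_\beta$.
\end{proof}

\section{An instance with unbounded ratio}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $h=2\beta$ if $\gamma<2$, and $h=2\beta+1$ otherwise. In both cases
\[
\gamma+2<2h\qquad\text{and}\qquad h\le2\beta\gamma .
\]
Let $o$ be the origin and $a=(h,0)$. Choose $w$ with $d(w,a)=1$ and $d(w,o)=2\beta$, and let $b=2a-w$. The dataset has
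\begin{itemize}
\item one point at each of $o$, $\pm a$ and $\pm b$;
\item $2q-1$ points at each of $\pm w$;
\item $q$ points at each of the two \emph{far sites} $(\pm L,0)$.
\end{itemize}
We take $q$ large in terms of $\epsilon$, and then $L$ large in terms of all the other parameters. Here $n=6q+3$ and $n/k=2q+1$. Counting points gives
\[
\delta(\pm a)=1,\quad \delta(\pm w)=2,\quad \delta(\pm b)\ge2,\quad \delta(o)\ge2\beta,\quad \delta\bigl((\pm L,0)\bigr)\ge L-h .
\]

\emph{The optimum.} Open $o$ and the two far sites, and discard $\pm a$ and $\pm b$. This solution is $(\beta,3,4)$-fair. So $\OPT_\beta\le16q\beta^2$, a bound that does not depend on $L$.

\emph{The initial centers.} BaseCent chooses $a$ and $-a$. After that, every point $x$ is within $\gamma\delta(x)$ of a seed, so $S_0=\{a,-a\}$. Call a set of centers \emph{bad} if it consists of $a$, $-a$ and a point at a far site. The initial set is bad with probability at least $(2q-4)/(6q-3)$, which tends to $1/3$.

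\emph{The search.} A bad set costs at most $(q+1)L^2$. Neither anchor lies in the zone of the other, and the far sites lie in no zone. So an admissible swap from a bad set can insert a far point only by removing the far center. Every admissible swap therefore leaves some far site without a center. Even after a total of eight points are discarded, its cost is at least
\begin{equation}\label{eq:bad}
(q-8)(L-h-1)^2\ >\ (1-\epsilon/3)(q+1)L^2 .
\end{equation}
Thus no move from a bad set has a significant gain.

Starting from a bad set, Stage 1 consequently samples just one point. With probability tending to $1$ as $L\to\infty$, this point is at a far site, and then the set of centers remains bad. Stages 2 and 3 change nothing, and the algorithm stops. With probability at least $1/4$, the output therefore costs at least the left side of \eqref{eq:bad}, which tends to infinity with $L$.
\end{proof}

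The repeated points are only a convenience. To avoid them, decrease $d(w,o)$ by a small $\tau>0$ and $h$ by $2\tau$, and spread each repeated site over a ball of radius much smaller than $\tau$. If a point is not counted among its own $n/k$ neighbors, transfer one point from each far site to $\pm w$.

\end{document}
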